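# The Price of a Scalar Filter in Stable Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-minimum phase plant is often inverted by multiplying an exact but unstable inverse by one scalar filter. We determine how much this can lose against an unrestricted stable linear inverse. The plant is stable and rational with rank $r\ge2$, and the cost is the $\mathcal H_\infty$ tracking error on reachable outputs under a scalar minimum phase weight $W$. For positive real $W$, the loss factor is at most $\cot(\pi/4r)$, whatever the number of zeros, and this is sharp for $W=1/s$. For fixed $r$ and weights of phase at most $k\pi/2$, we find the exact exponential growth rate of the worst loss in $k$. For fixed $r$, a family of weights has bounded loss if and only if its log-magnitudes have uniformly bounded mean oscillation. Under a small-gain robustness constraint, the loss is at most $r$, which is again sharp for $W=1/s$.

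## I. Introduction

Feedforward tracking requires a stable inverse of the plant, and right half-plane (RHP) zeros force any causal stable inverse to be approximate. For multivariable plants, a convenient approximation places all these zeros in a single scalar filter.

Multivariable inversion goes back to Silverman [2] and, with stability, to Moylan [3]. Zames and Francis [4] related optimal weighted errors to interpolation at the RHP zeros, and Chen [5] gave multivariable bounds involving the zero directions. Morari and Zafiriou [6] described how decoupling spreads a zero over several channels. Qiu and Davison [7] computed the optimal quadratic tracking cost, and Brinsmead and Goodwin [8] studied its increase under decoupling.

Recently, Kürkçü and Tomizuka [1] used scalar filters to treat nonsquare and singular plants. Their Theorem 4 uses $T_pP^\dagger$, where $T_p$ comes from a scalar $\mathcal H_\infty$ design. Their Corollary 3 multiplies a Smith-form inverse by a scalar all-pass function. How far can such designs be improved by dropping the scalar structure?

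The closest bound known to us is due to Davies and Simon [9]. For an $n\times n$ contraction and a point of the unit circle, they bound the norm of the resolvent by $\cot(\pi/4n)$ times its spectral radius. In inversion problems, $n$ corresponds to the number of RHP zeros, which is unlimited even for a $2\times2$ plant.

Here we obtain bounds in which the plant enters only through its rank $r$. For stable rational plants and one scalar minimum phase weight, we prove the following.

1) For positive real weights, an explicit formula turns any inverse into a scalar-filter inverse, and the optimal cost grows by at most $\cot(\pi/4r)$. For $W=1/s$ this constant is sharp, even if only one reference channel must be decoupled.

2) For fixed $r$ and weights of phase at most $k\pi/2$, the worst loss is $\Lambda_r^{k+o(k)}$ with an explicit $\Lambda_r$. For general weights, we give a necessary and sufficient condition for uniformly bounded loss.

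3) If both designs must satisfy the small-gain condition of the feedback loop in [1], the loss is at most $r$ for every weight. This is sharp for $W=1/s$.

Section II formulates the problem, Section III contains the proofs, and Section IV gives examples. No theorem of [1] is used in the proofs.

## II. Preliminaries

### A. Algebraic and Analytic Preliminaries

Let $\mathbb C_+=\{\Re s>0\}$. We write $\mathcal H_\infty$ for the bounded analytic functions on $\mathbb C_+$, and $\mathcal{RH}_\infty$ for the real rational ones. Matrix norms are spectral norms.

A plant $P\in\mathcal{RH}_\infty^{n_y\times n_u}$ of rank $r$ over $\mathbb R(s)$ factors as
$$P=NP_1,\qquad N\in\mathcal{RH}_\infty^{n_y\times r},\quad P_1\in\mathcal{RH}_\infty^{r\times n_u},\quad N(j\omega)^*N(j\omega)=I .$$
This follows from the Smith form over $\mathcal{RH}_\infty$ and a spectral factorization [10]. The columns of $N$ span the reachable outputs $\operatorname{Im}_{\mathbb R(s)}P$.

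Let $E_z$ denote the Poisson average over $j\mathbb R$ at $z\in\mathbb C_+$. We use four known facts.

**(F1)** The $r\times r$ triangular Toeplitz matrix with first column $(1,2,\dots,2)^T$ has norm $C_r\triangleq\cot(\pi/4r)$ [9].

**(F2)** The Butterworth polynomial $B_n(v)=\sum_{l=0}^na_lv^l$ is the monic Hurwitz polynomial with $B_n(v)B_n(-v)=1+(-1)^nv^{2n}$. Its coefficients are [11]
$$a_l=a_{n-l}=\prod_{i=1}^{l}\frac{\cos((i-1)\pi/2n)}{\sin(i\pi/2n)}>0 .$$
The maximum principle gives $|B_n(v)|\ge\max(1,|v|)^n$ for $\Re v\ge0$.

**(F3)** (Jensen.) If $G$ is rational and analytic in $\mathbb C_+$, and $G(z)\neq0$, then
$$\nu_z(G)\triangleq E_z\log|G|-\log|G(z)|=\sum_i\log\left|\frac{z+\bar z_i}{z-z_i}\right| .$$
The sum runs over the zeros of $G$ in $\mathbb C_+$ with multiplicity, and each term is positive.

**(F4)** (Fefferman [12, Ch. VI].) There is an absolute constant $A_0$ with the following property. If $u$ is real on $j\mathbb R$ and $\sup_zE_z|u-E_zu|\le\beta$, then some analytic $h$ on $\mathbb C_+$ satisfies $|\Im h|\le A_0\beta$ in $\mathbb C_+$ and $|u-\Re h|\le A_0\beta$ a.e. on $j\mathbb R$.

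### B. Problem Statement

**Assumption 1.** The weight $W$ is scalar, real rational and nonconstant, with no poles or zeros in $\mathbb C_+$. Poles and zeros on $j\mathbb R\cup\{\infty\}$ are allowed.

This assumption holds throughout. We write $W=W_n/W_d$ with coprime $W_n,W_d\in\mathcal{RH}_\infty$.

An *inverse* is any $\Xi\in\mathcal{RH}_\infty^{n_u\times n_y}$. Its response on reachable outputs is $T=P_1\Xi N$, and its cost is
$$J(\Xi)=\|W(I-P\Xi)N\|_\infty=\|W(I-T)\|_\infty .$$
When $r=n_y$, this is the weighted sensitivity objective of [1] with equal channel weights.

We call $\Xi$ *scalar* if $P\Xi P=T_pP$ for a scalar function $T_p$, or equivalently if $T=T_pI$. The inverses of [1, Theorem 4 and Corollary 3] are scalar whenever they are proper and stable. Let $J_m(P)$ be the infimum of $J$ over all inverses, and $J_s(P)$ the infimum over scalar ones.

**Problem 1.** Find the least constant $\rho_r(W)$ such that $J_s(P)\le\rho_r(W)J_m(P)$ for every plant of rank $r$ with $J_m(P)<\infty$.

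*Remark 1.* For $r=1$ every inverse is scalar, so we assume $r\ge2$. For $W=1/s$, the number $1/J(\Xi)$ is the largest $\omega_b$ for which the error gain is at most $|\omega|/\omega_b$ at all frequencies. Thus $\rho_r(1/s)$ is the worst loss of bandwidth.

## III. Main Results

### A. Scalar Inverses and Test Plants

The first lemma uses the adjugate, a classical way of reducing matrix problems to scalar ones [13].

**Lemma 1.** Let $J(\Xi)<\infty$ and $D=\det T$.

(a) There is a scalar inverse $\Xi^\sharp$ with response $DI$ and $P\Xi^\sharp=N\operatorname{adj}(T)P_1\Xi$.

(b) For every $q\in\mathcal H_\infty$, we have $J_s(P)\le\|W(1-qD)\|_\infty$.

*Proof.* (a) By the Cayley–Hamilton theorem, $\operatorname{adj}T=\alpha(T)$ for a polynomial $\alpha$ with coefficients in $\mathcal{RH}_\infty$. Put $\Xi^\sharp=\Xi\,\alpha(P\Xi)$. Then $P\Xi^\sharp=N\alpha(T)P_1\Xi$, and the response is $\alpha(T)T=DI$.

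(b) For $q\in\mathcal{RH}_\infty$, use $q\Xi^\sharp$. In general, assume that the right side is finite and put $y=(1-q)/W_d$. Then
$$W(1-qD)=a+by,\qquad a=W(1-D),\quad b=W_nD .$$
Both $a$ and $b$ belong to $\mathcal{RH}_\infty$, since $|1-D|$ is at most a constant times $\|I-T\|$. At the zeros of $W_d$ we have $T=I$, so $b\ne0$ there. Hence $y$ is essentially bounded on $j\mathbb R$. Since $W_d$ is outer, $y\in\mathcal H_\infty$. Replacing $y(s)$ by $(y(s)+\overline{y(\bar s)})/2$ does not increase $\|a+by\|_\infty$.

Let $\sigma_n$ denote Fejér means in the variable $(1-s)/(1+s)$. Then $\sigma_ny\in\mathcal{RH}_\infty$. Since $a$ and $b$ are continuous on the circle, $a+b\,\sigma_ny-\sigma_n(a+by)\to0$ uniformly. Fejér means do not increase the norm, so the rational functions $q_n=1-W_d\sigma_ny$ give the claim. ∎

The next lemma supplies plants for the lower bounds.

**Lemma 2.** For $F\in\mathbb R^{r\times r}$, let $P_F=W_nI-W_dF$.

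(a) $P_F$ has rank $r$, and $J_m(P_F)\le\|F\|$.

(b) Let $e$ be a cyclic vector of $F$. Suppose that $J(\Xi)<\infty$ and $P_F\Xi e=te$ for a scalar function $t$. Then $f=W(1-t)$ satisfies $\|f\|_\infty\le J(\Xi)$, and $(W-f)/\det(WI-F)$ is analytic in $\mathbb C_+$.

If $W(\infty)=0$, the same holds for the strictly proper plant $P_F/(s+1)$.

*Proof.* (a) The rank is $r$ because $W$ is nonconstant, so we may take $N=I$. Choose $x_0,y_0\in\mathcal{RH}_\infty$ with $x_0W_n+y_0W_d=1$.

Let $\eta$ be the product of one factor $(s-j\omega_0)/(s-j\omega_0+\epsilon)$ for each zero $j\omega_0$ of $W_n$ and one factor $1/(1+\epsilon s)$ for each zero at infinity, counted with multiplicity. Then $|\eta|\le1$, $\eta/W_n\in\mathcal{RH}_\infty$, and $\|(1-\eta)W_n\|_\infty\to0$ as $\epsilon\to0$. For $\Xi=(\eta/W_n+(1-\eta)x_0)I$,
$$W(I-P_F\Xi)=\eta F+(1-\eta)W_n(y_0I+x_0F),$$
which proves (a).

If $W(\infty)=0$, then $W_n/(s+1)$ and $W_d$ are coprime. We may therefore take $x_0$ strictly proper and give $\eta$ one more factor $1/(1+\epsilon s)$. Then $(s+1)\Xi$ is an inverse for $P_F/(s+1)$.

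(b) The norm bound follows from $W(I-T)e=fe$. By the controllable canonical form, some constant row $c$ satisfies $c(yI-F)^{-1}e=1/\det(yI-F)$. Hence $t/\det(WI-F)=W_d\,c\,\Xi e$ is analytic in $\mathbb C_+$, and $W-f=Wt$. A factor $1/(s+1)$ does not affect this. ∎

### B. The Sharp Constant for Positive Real Weights

The upper bound comes from an interpolation formula whose numerator and denominator are polynomials in the nodes. Since no complex conjugates of the nodes occur, we can later let the nodes depend on $s$.

**Lemma 3.** Let $c=\cos(\pi/2r)$, $d=\sin(\pi/2r)$, and $|\mu_i|<1/C_r$ for $i=1,\dots,r$. Define
$$p_i=x-\mu_i,\quad \hat p_i=c(x-\mu_i)+d(1+\mu_ix),\quad p=\prod_ip_i,\quad\hat p=\prod_i\hat p_i,$$
$$H=\frac{\hat p+xp}{1+x^2},\qquad G=\frac{x\hat p-p}{1+x^2}.$$
Then $G$ and $H$ are polynomials in $x$ whose coefficients are real symmetric polynomials in the $\mu_i$. The polynomial $H$ is monic and Hurwitz of degree $r-1$. Moreover, $g=G/H$ satisfies
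$$x-g=p/H,\qquad |g(x)|\le1\ \text{ for }\Re x\ge0. \tag{1}$$

*Proof.* At $x=\pm j$ we have $1+\mu_ix=-x(x-\mu_i)$, so $\hat p=(c\mp jd)^rp=-xp$. Both numerators therefore vanish at $\pm j$. It follows that $H$ is monic of degree $r-1$, that $\deg G\le r-1$, and that the coefficients have the stated form. Direct substitution gives $xH-G=p$.

For $x=jy$ with $y$ real, expansion gives
$$|\hat p_i|^2-|p_i|^2=(1-y^2)\kappa_i,\qquad \kappa_i=d^2(1-|\mu_i|^2)-2cd\,\Re\mu_i .$$
Since $|\mu_i|<\tan(\pi/4r)$, we have $2|\mu_i|/(1-|\mu_i|^2)<d/c$, and so $\kappa_i>0$. Also,
$$|\hat p+xp|^2-|x\hat p-p|^2=(1-y^2)(|\hat p|^2-|p|^2).$$
Telescoping the last difference, and using continuity at $y=\pm1$, we obtain
$$|H|^2-|G|^2=\sum_{i=1}^r\kappa_i\prod_{l<i}|p_l|^2\prod_{l>i}|\hat p_l|^2 .$$
If $|y|<1$, no $\hat p_l$ vanishes, and the first term is positive. If $|y|\ge1$, no $p_l$ vanishes, and the last term is positive. Thus $|H|>|G|$ on $j\mathbb R$.

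In particular, the monic polynomial $H$ has no imaginary zeros for any admissible nodes. Its number of zeros in $\mathbb C_+$ is therefore the same as when all $\mu_i=0$. In that case, a zero $x\in\mathbb C_+$ would give
$$v(c+dv)^r=-1,\qquad v=1/x\in\mathbb C_+ .$$
If $|v|\ge1$, the left side has modulus greater than one. If $|v|<1$, then $|\arg(c+dv)|<\pi/2r$, so its argument lies in $(-\pi,\pi)$. Both cases are impossible. Hence $H$ is Hurwitz, and the maximum principle completes (1). ∎

**Theorem 1.** If $\Re W\ge0$ in $\mathbb C_+$, then
$$\rho_r(W)\le\cot\frac{\pi}{4r}.$$
Equality holds for $W=1/s$, even among strictly proper plants.

*Proof.* Take any inverse with $J(\Xi)<\gamma<\infty$, and put $x(s)=W(s)/(C_r\gamma)$. Let $\mu_i(s)$ be the eigenvalues of $x(I-T)$. By the maximum principle,
$$|\mu_i(s)|\le\frac{J(\Xi)}{C_r\gamma}<\frac1{C_r},\qquad s\in\mathbb C_+ .$$
Apply Lemma 3 at each $s$, and let $q=x^{r-1}/H$. This function is real rational in $s$, because $H$ is symmetric in the eigenvalues. The nodes stay in a compact subset of the admissible disc, so the roots of $H$ stay in a compact subset of the open left half-plane. Since $\Re x\ge0$, it follows that $q\in\mathcal{RH}_\infty$.

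Now $p(x)=x^rD$, so (1) gives $qD=1-g/x$. Therefore $|W(1-qD)|=C_r\gamma|g|\le C_r\gamma$, and Lemma 1 proves the upper bound.

For sharpness, let $W=1/s$ and $F=aI+(1-a)Z$, where $0<a<1$ and $Z$ is the lower shift matrix. Then $\|F\|\le1$, and $e_1$ is cyclic. By Lemma 2(a), the plant
$$P(s)=\frac{I-sF}{(s+1)^2} \tag{2}$$
has $J_m\le1$. Suppose that $P\Xi e_1=te_1$ and $J(\Xi)<\infty$. By Lemma 2(b), $f-1/s$ has a zero of order at least $r$ at $s=1/a$. Under the substitution $1/s=a(1+\zeta)/(1-\zeta)$, the function $f$ is bounded and analytic in $|\zeta|<1$, with
$$f=a(1+2\zeta+\dots+2\zeta^{r-1})+O(\zeta^r).$$
Its norm is at least that of its $r\times r$ Toeplitz matrix. By (F1), $J(\Xi)\ge aC_r$. Let $a\to1$. ∎

*Remark 2.* The filter constructed in the proof is
$$T_p=\frac{(1+x^2)\,x^{r-1}\det T}{x^{r+1}\det T+\det\!\big(cxT+dI+dx^2(I-T)\big)},\qquad x=\frac{W}{C_r\gamma}. \tag{3}$$
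Given $T$, it requires no computation of zeros or zero directions. It applies to nonsquare and singular plants, and to plants with imaginary zeros. Positive real weights include first-order lags and positive sums of resonant terms $s/(s^2+\omega_i^2)$.

**Corollary 1.** For nonsingular $r\times r$ plants and $W=1/s$, each of the following requirements has worst-case loss factor exactly $\cot(\pi/4r)$: that $P\Xi$ be diagonal; that it be upper triangular; or that the first reference excite only the first output.

*Proof.* Scalar inverses meet all three requirements. Each requirement implies $P\Xi e_1=te_1$, which is all that the lower bound for (2) uses. ∎

### C. Steep Weights

Tracking ramps and higher-order references calls for weights such as $s^{-k}$. Define
$$\Lambda_r=\exp\left(\frac{2r}{\pi}\int_0^{\pi/2r}\log\cot\phi\,d\phi\right).$$
Since $1<\cot\phi<1/\phi$ on $(0,\pi/2r)$, we have $1<\Lambda_r<2er/\pi<2r$.

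**Theorem 2.** Let $k\ge1$ be an integer. If $W$ has a continuous argument with $|\arg W|\le k\pi/2$ in $\mathbb C_+$, then
$$\rho_r(W)\le\min\left\{\cot^k\frac{\pi}{4rk},\ 2^{r+1}\Lambda_r^k\right\}. \tag{4}$$
For even $k$,
$$\rho_r(s^{-k})\ge\frac{\Lambda_r^k}{(rk)^3}. \tag{5}$$
Consequently, for fixed $r$, the supremum of $\rho_r(W)$ over these weights is $\Lambda_r^{k+o(k)}$ as $k\to\infty$.

*Proof.* Let $J(\Xi)<\gamma<\infty$.

*(i) The first upper bound.* Put $x=(W/\gamma)^{1/k}/C_{rk}$, so that $\Re x\ge0$. Apply Lemma 3 with $rk$ in place of $r$, taking as nodes the roots of $y\mapsto\det(y^kI-x^k(I-T))$. Then $p(x)=x^{rk}D$. As in Theorem 1,
$$q=\frac1H\sum_{l=0}^{k-1}x^{rk-k+l}g^{k-1-l}$$
is bounded and analytic. By (1), $qD=1-(g/x)^k$. Hence $|W(1-qD)|\le C_{rk}^k\gamma$, and Lemma 1 applies.

*(ii) The second upper bound.* We prove a statement that will be used again. Suppose that $v$ is analytic in $\mathbb C_+$ with $\Re v\ge0$, and that $\|I-T\|\le|v|^k$ a.e. on $j\mathbb R$. Then some $q\in\mathcal H_\infty$ satisfies
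$$|1-qD|\le2^{r+1}\Lambda_r^k|v|^k\quad\text{a.e. on }j\mathbb R. \tag{6}$$
The choice $v=(\gamma/W)^{1/k}$ and Lemma 1 then complete (4).

Let $B=B_{rk}$, with coefficients $a_l$, and put
$$q=\frac{\sum_{l<k}a_lv^l}{B(v)},\qquad\tau=\tan\frac\pi{2r}\le1,\qquad L=\frac{B(\tau)}{\tau^k}.$$
Then $q\in\mathcal H_\infty$, because $B$ is Hurwitz. The eigenvalues of $T$ lie within $|v|^k$ of $1$, so
$$|D|\le(1+|v|^k)^r,\qquad|1-D|\le(1+|v|^k)^r-1 .$$

Where $|v|\le\tau$, (F2) gives $|1-q|\le L|v|^k$ and $|q|\le L$. Thus
$$|1-qD|\le|1-q|+|q|\,|1-D|\le2^rL|v|^k .$$
Where $|v|\ge\tau$, both $1$ and the modulus of the numerator of $q$ are at most $L|v|^k$, while $|D/B(v)|\le2^r$. Thus $|1-qD|\le(2^r+1)L|v|^k$.

It remains to estimate $L$. We have $|B(j\omega)|\le\sqrt2\max(1,|\omega|)^{rk}$. The Poisson formula at $\tau$, with $\omega=\tau\cot\phi$, gives
$$\log B(\tau)\le\log\sqrt2+\frac{2rk}{\pi}\int_0^{\pi/2r}\log(\tau\cot\phi)\,d\phi=\log\big(\sqrt2\,\tau^k\Lambda_r^k\big).$$
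Hence $L\le\sqrt2\Lambda_r^k$. Since $\sqrt2(2^r+1)\le2^{r+1}$, (6) follows.

*(iii) The lower bound.* Let $k$ be even, $m=rk/2\ge k$, and $w=1/s$. From now on $B=B_m$, with coefficients $a_l$. Let $F$ be the companion matrix of $y^r+(-1)^m$. It is orthogonal and has a cyclic vector, and
$$\det(w^kI-F)=(-1)^mB(w)B(-w).$$
By Lemma 2, $J_m(P_F)\le1$. Moreover, a scalar inverse of finite cost $J$ gives a rational $f$ with $|f|\le J$ on $\Re w\ge0$ and $f(w)=w^k$ at the $m$ zeros of $B(-w)$.

Consider the test function
$$h(w)=\frac{(B(w)-w^m)^2}{B(w)B(-w)}=O(w^{-2}).$$
On $j\mathbb R$ we have $|h|=|R|^2$, where $R=1-w^m/B$. Since $|1-R|\le1$ there, $|R|^2\le2\Re R$. The function $R$ is stable and $wR(w)\to a_1$ at infinity. Therefore
$$\frac1{2\pi}\int_{\mathbb R}|h(j\omega)|\,d\omega\le\frac1\pi\int_{\mathbb R}\Re R(j\omega)\,d\omega=a_1 .$$
Closing the contour for $fh$ in the RHP shows that the sum of the RHP residues of $w^kh$ has modulus at most $a_1J$.

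Each of the $m$ left half-plane residues of $w^kh$ has modulus $1/2m$. The sum of all residues is, up to sign, the coefficient of $w^{2m-1-k}$ in $(B-w^m)^2$. Consequently,
$$a_1J\ge\sum_{l=1}^ka_la_{k+1-l}-\frac12 . \tag{7}$$

Put $\theta=\pi/(rk)\le\pi/4$. On $(0,\pi/2r]$ the function $\log\cot$ is nonnegative and decreasing. Thus (F2) gives $a_{k/2}\ge1$ and
$$\log a_{k/2}\ge\sum_{i=1}^{k/2}\log\cot(i\theta)\ge\frac1\theta\int_\theta^{\pi/2r}\log\cot\phi\,d\phi\ge\frac k2\log\Lambda_r-\log\frac e\theta .$$
It also gives $a_{k/2+1}\ge a_{k/2}/\sqrt2$ and $1/a_1=\sin\theta\ge0.9\,\theta$. Keeping the two middle terms in (7), we obtain
$$J\ge\left(\sqrt2-\tfrac12\right)a_{k/2}^2\sin\theta\ge0.8\,e^{-2}\theta^3\Lambda_r^k\ge\frac{\Lambda_r^k}{(rk)^3}.$$
This proves (5). For odd $k\ge3$, the last assertion follows by using the weight $s^{-(k-1)}$. ∎

*Remark 3.* Filters whose numerator is a truncation of the denominator are standard in internal model control [6]. Cotangent products like those above also occur in sharp inequalities for intermediate derivatives on the half-line [14].

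### D. Necessary and Sufficient Conditions

Theorem 2 shows that no bound on the loss holds for all weights, even when $r=2$. The quantity that controls the loss is the mean oscillation of the Bode magnitude plot,
$$\beta(W)=\sup_{z\in\mathbb C_+}E_z\Big|\log|W|-\log|W(z)|\Big| .$$

**Theorem 3.** There is an absolute constant $A$ such that, for every $r\ge2$ and every weight satisfying Assumption 1,
$$\frac{e^{\beta(W)/4}}{\sqrt8}\le\rho_r(W)\le2^{r+2}\,r^{1+A\beta(W)} .$$
Hence, for fixed $r$, the loss $\rho_r$ is bounded on a family of weights if and only if $\beta$ is bounded on that family.

*Proof.* *Lower bound.* A rational weight has bounded phase, so $\rho_r(W)$ is finite by Theorem 2. Also $\rho_r(W)\ge1$, since Lemma 2 applied to a Jordan block with eigenvalue $W(1)$ gives a plant with $J_s>0$ and $J_m<\infty$.

Fix $C>\rho_r(W)$ and $z\in\mathbb C_+$. Scaling $W$ changes neither $\rho_r$ nor $\beta$, so assume that $|W(z)|=2C$.

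For $0<\phi<\pi$, let $F$ be the planar rotation through $\phi$. The plant $\operatorname{diag}(P_F,I_{r-2})$ has $J_m\le1$, so it has a scalar inverse of cost at most $C$. Lemma 2(b), applied to the leading block, gives $f$ with $\|f\|_\infty\le C$ such that $W-f$ is divisible in $\mathbb C_+$ by $(W-e^{j\phi})(W-e^{-j\phi})$. Since $|W(z)-f(z)|\ge C$, (F3) yields
$$\begin{aligned}\nu_z(W-e^{j\phi})+\nu_z(W-e^{-j\phi})&\le\nu_z(W-f)\\&\le E_z\log(|W|+C)-\log C\\&\le E_z\log^+|W|+\log2 .\end{aligned}$$
The average of the left side over $\phi\in(0,\pi)$ is $2E_z\log^+|W|-2\log(2C)$. Hence $E_z\log^+|W|\le\log(8C^2)$.

The function $u=\log|W|$ has $E_zu=\log(2C)>0$, so
$$E_z|u-E_zu|=2E_z(u-E_zu)^+\le2E_zu^+\le2\log(8C^2).$$
Take the supremum over $z$ and let $C\downarrow\rho_r(W)$.

*Upper bound.* Write $\beta=\beta(W)$, and take $h$ from (F4) for $u=\log|W|$. For an inverse with $J(\Xi)<\gamma<\infty$, put
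$$k=\lfloor A_0\beta\rfloor+1,\qquad v=\gamma^{1/k}\exp\frac{A_0\beta-h}{k}.$$
Then $\Re v\ge0$, and a.e. on $j\mathbb R$,
$$\|I-T\|\le\gamma/|W|\le|v|^k\le e^{2A_0\beta}\gamma/|W| .$$
By (6) and Lemma 1, $\rho_r(W)\le2^{r+1}(2r)^ke^{2A_0\beta}$. Since $2r\le r^2$ and $e^2\le r^3$, the claim holds with $A=5A_0$. ∎

*Remark 4.* Bounded mean oscillation of a log-weight also governs interpolation between weighted Hardy spaces, as shown by Cwikel, McCarthy and Wolff [15].

### E. Robustness

In the feedback scheme of [1], the input is $u=\Xi(y_d-y_\Delta)$, where $y_\Delta=\Delta Pu$ is the mismatch between the true plant $(I+\Delta)P$ and its model. By the small-gain theorem [16], this loop is stable for all $\Delta\in\mathcal{RH}_\infty$ with $\|\Delta\|_\infty<1$ exactly when
$$\|P\Xi\|_\infty\le1. \tag{8}$$
Let $J_m^{\rm rob}$ and $J_s^{\rm rob}$ be the optimal costs under this additional constraint.

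**Theorem 4.** For every weight satisfying Assumption 1 and every plant of rank $r$,
$$J_s^{\rm rob}(P)\le r\,J_m^{\rm rob}(P).$$
For $W=1/s$, the factor $r$ cannot be reduced.

*Proof.* Let $\Xi$ have finite cost and satisfy (8). Then $P_1\Xi$ and $T$ are contractions on $j\mathbb R$. The singular values of $\operatorname{adj}T$ are products of singular values of $T$, so $\operatorname{adj}T$ is also a contraction. By Lemma 1(a), $\Xi^\sharp$ satisfies (8). The eigenvalues $t_i$ of $T$ lie in the closed unit disc, and therefore
$$|1-D|\le\sum_{i=1}^r|1-t_i|\le r\|I-T\| .$$
Thus $J(\Xi^\sharp)\le rJ(\Xi)$.

For sharpness, take distinct $\alpha_1,\dots,\alpha_r\in(0,1]$ and
$$P=\frac{\operatorname{diag}(b_1,\dots,b_r)}{s+1},\qquad b_i=\frac{1-\alpha_is}{1+\alpha_is}.$$
The inverse $\Xi=\frac{s+1}{1+\epsilon s}I$ satisfies (8) and has cost at most $2+\epsilon$.

A scalar inverse of finite cost that satisfies (8) has $T_p=t\prod_ib_i$, with $\|t\|_\infty\le1$ and $t(0)=1$. Hence $t'(0)\le0$, and the cost is at least $|T_p'(0)|\ge2\sum_i\alpha_i$. Let all $\alpha_i\to1$. ∎

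## IV. Numerical Examples

The constants take the following values.

| $r$ | 2 | 3 | 4 | 8 | $r\to\infty$ |
|---|---|---|---|---|---|
| $\cot(\pi/4r)$ | 2.41 | 3.73 | 5.03 | 10.15 | $\sim4r/\pi$ |
| $\Lambda_r$ | 3.21 | 5.03 | 6.80 | 13.78 | $\sim2er/\pi$ |

The scalar-filter example in [1] has rank one, so no loss can appear there. Rank two already shows it.

**Example 1.** Let $W=1/s$ and $P=\operatorname{diag}(1-s,\,1-0.9s)/(s+1)^2$. Lemma 2 and the zero at $s=1$ give $J_m=1$.

In the variable $w=1/s$, a scalar inverse has $f(1)=1$ and $f(0.9)=0.9$. The Schwarz–Pick lemma gives $J_s^2-1.9J_s-0.9\ge0$, so $J_s\ge2.29$.

With the high-frequency roll-off omitted, $T=\operatorname{diag}(1-s,1-0.9s)$, and (3) with $\gamma\downarrow1$ becomes
$$T_p\approx\frac{(1-s)(1-0.9s)}{1+0.4435s}.$$
Its cost is about $2.34$, between the lower bound $2.29$ and the guarantee $1+\sqrt2$.

**Example 2.** For even $k$, let $W=s^{-k}$ and
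$$P=\frac1{(s+1)^{k+1}}\begin{bmatrix}1&s^k\\-s^k&1\end{bmatrix}.$$
This is the plant of Theorem 2(iii) for $r=2$. Its RHP zeros are simple, and $J_m\le1$. Inequality (7) gives $J_s>8.6$ for $k=4$ and $J_s>359$ for $k=8$.

## V. Conclusion

For stable rational plants and a scalar positive real weight, an unrestricted inverse improves on the best scalar filter by at most $\cot(\pi/4r)$, and this is sharp for $W=1/s$. Steeper weights allow an exponential improvement with rate $\Lambda_r$. For fixed rank, the improvement is bounded over a family of weights exactly when their log-magnitudes have uniformly bounded mean oscillation. The robustness constraint (8) limits it to $r$. Exact constants for a fixed $k\ge2$, and bounds for unequal channel weights, are not determined here.
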